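# Semiparametric Penalized Spline Regression with a Polynomial Guide of Growing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In this paper we ask whether the semiparametric penalized spline estimator benefits from a richer parametric part. The parametric part is a least squares polynomial of degree $q$, and its residuals are smoothed by a spline of order $m$ on $K$ equal intervals. We show that the polynomial multiplies the maximal integrated squared bias over a Sobolev ball by a factor of exact order $\min(q,K/q)^{2m-1}$, and we find the asymptotic constant for every smooth positive design density. Thus all intermediate degrees destroy the optimal rate of convergence. With the usual number of knots and $q$ of order $\sqrt K$, the maximal risk is of order $n^{-1/2}$ whatever the smoothness. The loss persists under any amount of penalization, and it can escape an existing criterion for choosing the parametric model. Chebyshev knots remove it.*

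**Keywords** Asymptotic theory; $B$-spline; Boundary bias; Legendre polynomial; Parametric guide; Penalized spline

## 1 Introduction

A nonparametric smoother is consistent under weak conditions, while a parametric fit is easy to interpret. The two can be combined by first fitting a parametric model, called the guide, and then smoothing the residuals. To first order this changes the bias of the smoother and leaves its variance unchanged.

Kernel versions of the method were studied by Hjort and Glad (1995), Glad (1998), Martins-Filho et al. (2008) and Fan et al. (2009). Yoshida and Naito (2012) used the penalized spline of Eilers and Marx (1996) in the second step. Following them, we write SPSE for this semiparametric penalized spline estimator and NPSE for the penalized spline without a guide. A badly misspecified guide is known to be capable of increasing the bias, and Cheng et al. (1999) and Lee et al. (2020) developed other ways of using the parametric model. All these works keep the model fixed as the sample size grows.

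The obvious protection against misspecification is a richer model. Yoshida and Naito showed that a polynomial guide of low degree leaves the unpenalized spline unchanged, and they compared the degrees $1,\dots,6$ numerically. We ask what happens as the degree $q$ continues to grow. The guide then converges to the true function, and its variance is negligible while $q$ is small compared with the number $K$ of knots. One would therefore expect it to be harmless.

We show that it is harmful, and we determine by how much. Up to constants, the maximal squared bias rises like $q^{2m-1}$ until $q$ reaches $\sqrt K$. It then falls at the same rate, and returns to that of the NPSE when $q$ reaches $K$. The cause is that least squares moves approximation error from the interior to the boundary, where it oscillates too quickly for equally spaced knots.

The closest mathematical results concern polynomial projection with a uniform weight. Canuto and Quarteroni (1982) bounded its norm on the Sobolev space of order $m$ by $Cq^{m-1/2}$. For a uniform design, this gives the rising part of our upper bound. Houston et al. (2002) and Linß and Xenophontos (2026) bounded the projection error and its derivatives at the endpoints. The scale $\sqrt K$ is familiar from polynomials on equally spaced grids (Coppersmith and Rivlin (1992)), where Chebyshev points are the classical remedy. To our knowledge, the falling part, the lower bounds for the smoother, the constants and the consequences for the risk are new.

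Section 2 defines the estimator and Section 3 gives the asymptotic results. Section 4 treats the choice of the guide and of the knots. Examples are given in Section 5 and remaining questions in Section 6. The proofs are collected in the Appendix.

## 2 Semiparametric penalized spline estimator with a polynomial guide

Let
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ are independent with density $w$ on $[0,1]$. Given the design $\boldsymbol X_n$, the errors are uncorrelated with mean $0$ and variance $\sigma^2>0$. We write $\|\cdot\|$ and $\|\cdot\|_w$ for the norms of $L^2(dx)$ and $L^2(w\,dx)$, and $\mathcal P_q$ for the polynomials of degree at most $q$.

Consider splines $s=\sum_{k=-p+1}^Kb_kB_k^{[p]}$, where the $B_k^{[p]}$ are the $B$-splines of degree $p$ with knots at the multiples of $1/K$. Let $D_m$ be the $m$th difference matrix. The NPSE $\hat Sy$ is the spline minimizing
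$$\sum_{i=1}^n\{y_i-s(x_i)\}^2+\lambda|D_mb|^2 .$$
Let $\hat Hy$ be the least squares fit from $\mathcal P_q$. The SPSE with additive correction is
$$\hat f=\hat Hy+\hat S(y-\hat Hy).$$

We also need the population versions of the two steps. Put
$$\tau=\frac{\lambda K}{n},\qquad \mathrm{pen}(s)=\frac{\tau}{K}|D_mb|^2,\qquad N=\max\{1,K(1+\tau)^{-1/(2m)}\}.$$
Let $Sg$ minimize $\|g-s\|_w^2+\mathrm{pen}(s)$, and let $H$ be the orthogonal projection of $L^2(w\,dx)$ onto $\mathcal P_q$. The number $N$ is the order of the effective dimension of $S$. Yoshida and Naito assume $\tau\to0$, in which case $N/K\to1$.

Let $\mathcal F=\{f\in W_2^m[0,1]:\|f^{(m)}\|\le1\}$. The maximal integrated squared biases of the SPSE and the NPSE are
$$\mathcal B=\sup_{f\in\mathcal F}\|(I-S)(I-H)f\|_w^2,\qquad \mathcal B_0=\sup_{f\in\mathcal F}\|(I-S)f\|_w^2 .$$
The maximal risk of the SPSE and the integrated variance of the NPSE are
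$$\mathcal R=\sup_{f\in\mathcal F}E[\|\hat f-f\|_w^2\mid\boldsymbol X_n],\qquad V_n=E[\|\hat S\varepsilon\|_w^2\mid\boldsymbol X_n].$$

## 3 Asymptotic Result

The following conditions are in force throughout.

**Assumptions**

1. The integers $p\ge1$ and $1\le m\le p+1$ are fixed.
2. The density $w$ is positive on $[0,1]$ and belongs to $C^{p+1}[0,1]$.
3. The quantities $q$, $K$ and $\lambda\ge0$ are nonrandom, and $q\ge q_0$ for a sufficiently large constant $q_0$.

The constants $c$, $C$, $q_0$ and those implied by $\lesssim$ and $\asymp$ depend only on $p,m,w,\sigma$. For random quantities, these relations hold with probability tending to one. The symbol $\sim$ means that the ratio tends to one.

We first describe the function that the guide passes to the smoother. Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, with $\ell_j(1)>0$.

**Proposition 1.** *(a) For every $f\in\mathcal F$,*
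$$f-Hf=g+q^{-m}v,\qquad v=\sum_{k=-q}^{2m}v_k\ell_{q+k},\tag{1}$$
*where $\|g^{(m)}\|\le1$, $\|g\|\lesssim q^{-m}$ and $|v_k|\lesssim(1+k^2)^{-1}$.*

*(b) There is $f\in\mathcal F$ with $f-Hf=cq^{-m}\ell_{q+1}/w$, where $c>0$.*

The part $g$ is as smooth as $f$. The part $v$ oscillates with local frequency about $q/\sqrt{x(1-x)}$. Its effect on the bias is governed by
$$\Delta_m(q,N)=\min\left\{1,\ \frac qN,\ \frac{q^{4m-1}}{N^{2m}}\right\}.$$

**Theorem 1.** *For all $K$ and $\lambda$, we have $\mathcal B_0\asymp N^{-2m}$ and $\mathcal B\lesssim q^{-2m}\Delta_m(q,N)$. Moreover $\mathcal B\asymp q^{-2m}\Delta_m(q,N)$ in each of the following cases:*

*(a) $m=p+1$ and $\tau\le1$;*

*(b) $N\le cq^2$, where $c>0$ is a sufficiently small constant.*

*In these cases, if $q\le N$, then*
$$\frac{\mathcal B}{\mathcal B_0}\asymp\min\left(q,\frac Nq\right)^{2m-1}.\tag{2}$$

Next we give the constants. The design enters only through
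$$\Gamma=\frac1{2\pi}\max_{a\in\{0,1\}}\int_0^1\frac{\{x(1-x)\}^{m-1/2}}{|x-a|}\,w(x)\,dx .$$
For $0<t<\infty$ put
$$\Psi(t)=\inf_s\int_0^\infty\{J_0(2\sqrt{ty})-s(y)\}^2dy,$$
where $J_0$ is the Bessel function and $s$ ranges over the splines of degree $p$ with simple knots at the integers. Also put
$$\Psi(\infty)=\frac1\pi\int_0^\infty\frac{\mathcal E(\nu)}{\nu^2}\,d\nu,\qquad \mathcal E(\nu)=1-\frac{\nu^{-2p-2}}{\sum_{k\in\mathbb Z}(\nu+2\pi k)^{-2p-2}} .$$
Here $\mathcal E$ is the error kernel of spline approximation (Blu and Unser (1999)). Finally, with $\beta_j$ the $j$th Bernoulli polynomial, let
$$c_p=\frac{|\beta_{2p+2}(0)|}{(2p+2)!\,(2p+1)\,(p!)^2}.$$

**Theorem 2.** *Suppose that $\tau\to0$, $q\to\infty$, $q/K\to0$ and $q^2/K\to t\in[0,\infty]$. Then*
$$\mathcal B\sim\frac{\Gamma\,\Psi(t)}{q^{2m-1}K}\quad\text{if }t>0,\qquad\qquad \mathcal B\sim\Gamma c_p\frac{q^{2m-1}}{K^{2m}}\quad\text{if }t=0\text{ and }m=p+1.$$

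The next theorem transfers these results to the estimator itself.

**Theorem 3.** *Suppose that $q\to\infty$, $q=o(n^{1/(2m+1)})$ and $K=o(n^{1/2})$. Then, for any $\lambda$, we have $V_n\asymp N/n$ and*
$$\mathcal R=(\mathcal B+V_n)\{1+o_P(1)\}.$$

The minimax rate over $\mathcal F$ is $n^{-2m/(2m+1)}$. The NPSE attains it with $N\asymp n^{1/(2m+1)}$; see Claeskens et al. (2009) and the end of the proof of Theorem 3. For the SPSE we obtain the following.

**Corollary 1.** *Assume the conditions of Theorem 3.*

*(a) If $N\asymp n^{1/(2m+1)}$ and $q\sim a\sqrt N$ with a sufficiently large constant $a$, then $\mathcal R\asymp n^{-1/2}$.*

*(b) If $q\asymp n^{1/(2m+3)}$, then $\mathcal R\gtrsim n^{-(2m+1)/(2m+3)}$ for every choice of $K$ and $\lambda$. This order is attained when $N\asymp q^2$.*

*(c) If $m=p+1$ and $\tau\le1$, then $n^{2m/(2m+1)}\mathcal R\to\infty$ in probability for every choice of $q$ and $K$.*

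**Remark 1** For linear or cubic splines with the second difference penalty, the optimal rate is $n^{-4/5}$. A polynomial guide can reduce it to $n^{-1/2}$ if the tuning of the NPSE is retained, and to $n^{-5/7}$ even if $K$ and $\lambda$ are chosen anew.

**Remark 2** The multiplicative correction has population bias $-Hf\cdot(I-S)\{(f-Hf)/Hf\}$. Adding a constant to $f$ keeps it in $\mathcal F$, and as the constant tends to infinity this bias tends to $-(I-S)(I-H)f$. Hence our lower bounds for $\mathcal B$ also hold for the multiplicative correction, with the supremum restricted to functions whose guide is positive.

## 4 Selection of the guide and the knots

For a fixed guide, the approximation bias in Yoshida and Naito (2012) is $(f-Hf)^{(p+1)}(x)$ times a periodic factor that does not depend on the guide. When $\lambda=0$, they choose the model that maximizes the number of points of a fixed grid in $(0,1)$ at which an estimate of
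$$L_a(x)=|f^{(p+1)}(x)|-|(f-Hf)^{(p+1)}(x)|$$
is positive. The loss found above is concentrated near the boundary, so this count can miss it even when $L_a$ is known exactly.

**Proposition 2.** *Let $w=1$, $p=3$ and $f(x)=|x-1/2|^5$, so that $f\in C^4$. For each $x\in(0,1)$ other than $1/2$, we have $L_a(x)>0$ for all large $q$. Nevertheless*
$$\frac{\|(f-Hf)^{(4)}\|^2}{\|f^{(4)}\|^2}\asymp q^3 .$$

No model has $L_a(1/2)>0$. Thus every sufficiently high degree receives the largest possible score, while its integrated squared approximation bias is about $q^3$ times that of the NPSE. An integrated criterion, such as that of Fan et al. (2009), does register this loss at the population level.

The loss can also be removed without selecting the degree.

**Theorem 4.** *Let $\lambda=0$, and replace the knots $k/K$ by $\sin^2\{k\pi/(2K)\}$, $0\le k\le K$. Then*
$$\mathcal B\lesssim\max(q,K)^{-2m}.$$
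*If also $m\ge2$, $K\asymp n^{1/(2m+1)}$ and $q\le K$, then $\mathcal R=O_P(n^{-2m/(2m+1)})$.*

## 5 Examples

**Example 1** Let $w=1$, $p=1$ and $m=2$. Then $\Gamma=1/32$ and $c_1=1/2160$. Put $\Sigma_i(\nu)=\sum_k(\nu+2\pi k)^{-i}$. Folding the integral for $\Psi(\infty)$ onto $[-\pi,\pi]$ gives
$$\Psi(\infty)=\frac1{2\pi}\int_{-\pi}^{\pi}\left(\Sigma_2-\frac{\Sigma_6}{\Sigma_4}\right)d\nu=\frac1{40\pi}\int_{-\pi}^\pi\left(1+\frac2{2+\cos\nu}\right)d\nu=\frac{1+2/\sqrt3}{20}.$$
Hence, for $\tau\to0$,
$$\mathcal B\sim\frac{q^3}{69120\,K^4}\quad(1\ll q\ll\sqrt K),\qquad \mathcal B\sim\frac{1+2/\sqrt3}{640\,q^3K}\quad(\sqrt K\ll q\ll K).$$
The small constants suggest that the effect is mild at the degrees used by Yoshida and Naito.

**Example 2** The loss also occurs on average. Let $w=1$ and $\lambda=0$, and let $f^{(p+1)}$ be a standard Brownian motion. The expected integrated squared bias of the NPSE is $O(K^{-2p-2})$.

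For the SPSE, this expectation is the squared Hilbert–Schmidt norm of the map $f^{(p+2)}\mapsto(I-S)(I-H)f$, and so is at least its squared operator norm. When $w=1$, the proof of Proposition 1(b) is valid with $p+2$ in place of $m$. Together with Lemma 3 below, it gives the lower bound $cq^{-2p-4}\Delta_{p+1}(q,K)$. For $q\le\sqrt K$, the guide therefore multiplies the expected integrated squared bias by at least $cq^{2p-1}$.

## 6 Discussion

A guide is useful when it leaves a residual that the smoother can reproduce, and making the residual smaller does not ensure this. For polynomial guides and equally spaced knots the difference is measured by (2). It is largest when the degree is about the square root of the effective dimension.

When neither (a) nor (b) of Theorem 1 holds, we have proved only the upper bound. We have also taken $q$, $K$ and $\lambda$ to be nonrandom. Their selection from the data, and the corresponding question for kernel smoothers, remain to be studied.

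## Appendix

Write $r=p+1$, $Tu(x)=\int_0^xu$ and $\rho_j(x)=x(1-x)+j^{-2}$. With $a_j=1/(2\sqrt{4j^2-1})$, the Legendre recurrences for $j\ge1$ are
$$T\ell_j=a_{j+1}\ell_{j+1}-a_j\ell_{j-1},\qquad (2x-1)\ell_j=2(j+1)a_{j+1}\ell_{j+1}+2ja_j\ell_{j-1}.\tag{3}$$
Theorems 7.32.2, 8.1.1 and 8.21.13 of Szegő (1975) give
$$|\ell_j^{(i)}|\le C_i\,j^i\rho_j^{-i/2-1/4},\tag{4}$$
$$(-1)^j(2j)^{-1/2}\ell_j(y/j^2)\to\psi(y):=J_0(2\sqrt y),\tag{5}$$
$$(-1)^j\ell_j(x)=\sqrt{2/\pi}\,\{x(1-x)\}^{-1/4}\left[\cos\{(j+\tfrac12)\theta-\tfrac\pi4\}+O\{(j\sin\theta)^{-1}\}\right].\tag{6}$$
The convergence in (5) is locally uniform, together with all derivatives. In (6), $x=\sin^2(\theta/2)$ and $1/j\le\theta\le\pi-1/j$. Using (5) when $j^2\delta$ is bounded and (6) otherwise, we obtain, for large $j$,
$$\int_0^\delta\ell_j^2\gtrsim\sqrt\delta,\qquad j^{-2}\le\delta\le1.\tag{7}$$

We say that $v$ is *of type $q$* if $|v^{(i)}|\lesssim q^i\rho_q^{-i/2-1/4}$ for $0\le i\le r$. By (4), both $\ell_{q+1}/w$ and the function $v$ in (1) are of type $q$.

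We use three standard properties of splines (de Boor (2001), Schumaker (2007)).

* **(S1)** For equally spaced knots, the integral of $s^2$ over a knot interval is comparable to $K^{-1}$ times the sum of squares of the $p+1$ active coefficients.
* **(S2)** For equally spaced knots, $D_mb=0$ if and only if $s\in\mathcal P_{m-1}$.
* **(S3)** If adjacent knot intervals have comparable lengths, then for $g\in W_2^m$ there is a spline $s$ with $\|g-s\|\lesssim\|l^mg^{(m)}\|$. Here $l(x)$ is the length of the knot interval containing $x$.

Put $M(g)=\|g-Sg\|_w^2+\mathrm{pen}(Sg)$. Then $M^{1/2}$ is a seminorm and $M(g)\le\|g\|_w^2$. Let $\{\phi_k\}$ be a $w$-orthonormal basis of the splines that diagonalizes the penalty, with eigenvalues $\mu_k\ge0$. Thus $S\phi_k=\theta_k\phi_k$ with $\theta_k=(1+\mu_k)^{-1}$. Let $d_L(g)$ be the $\|\cdot\|_w$-distance from $g$ to the piecewise polynomials of degree at most $p$ on $L$ equal intervals.

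**Lemma 1.**

*(a) $M(g)\lesssim N^{-2m}\|g^{(m)}\|^2$.*

*(b) For a spline $s$ and $L\le K$, $d_L(s)^2\lesssim(K/L)^{2m}K^{-1}|D_mb|^2$.*

*(c) $\sup_x\sum\theta_k\phi_k(x)^2\lesssim N$, $\ \sum\theta_k^2\asymp N$ and $\mathcal B_0\asymp N^{-2m}$.*

*Proof.* (a) Take $s$ from (S3). The coefficients in any one entry of $D_mb$ are active on a union of at most two adjacent knot intervals. Apply (S1) and (S2) to $s$ minus a Taylor polynomial of $g$ of degree $m-1$ on that union. Summing over the entries gives $K^{-1}|D_mb|^2\lesssim K^{-2m}\|g^{(m)}\|^2$. Hence $M(g)\lesssim(1+\tau)K^{-2m}\|g^{(m)}\|^2$. Taking for $s$ a global Taylor polynomial gives $M(g)\lesssim\|g^{(m)}\|^2$ as well.

(b) On the $i$th of the $L$ intervals, say $I_i$, there are $O(K/L)$ active coefficients. Subtract the polynomial sequence of degree less than $m$ that agrees with the first $m$ of them. By $m$ summations and the Cauchy–Schwarz inequality, each remainder is at most $C(K/L)^{m-1/2}$ times the Euclidean norm of the $m$th differences in this block. The blocks have bounded overlap. So by (S2) there are $P_i\in\mathcal P_{m-1}$ with
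$$\frac1L\sum_{i=1}^L\sup_{I_i}|s-P_i|^2\lesssim(K/L)^{2m}K^{-1}|D_mb|^2.\tag{8}$$

(c) Take $L=\lceil N\rceil$. Since $(K/L)^{2m}\le1+\tau$, the right side of (8) is $\lesssim\|s\|_w^2+\mathrm{pen}(s)$ by (S1). Also $\sup_{I_i}P_i^2\lesssim L\int_{I_i}P_i^2$. Thus $\sup s^2\lesssim N\{\|s\|_w^2+\mathrm{pen}(s)\}$ for every spline, which is equivalent to the first claim. Integration gives $\sum\theta_k\lesssim N$.

For small $c$, part (a) gives $\|Sg\|_w\ge\|g\|_w/2$ on the span of $\cos k\pi x$, $0\le k\le cN$. Hence $\sum\theta_k^2\gtrsim N$.

At most $CN$ of the $\theta_k$ exceed $1/2$. Some $g\ne0$ in the span of $\cos k\pi x$, $1\le k\le CN+1$, is $w$-orthogonal to the corresponding $\phi_k$. For this function, $\|g-Sg\|_w\ge\|g\|_w/2\gtrsim N^{-m}\|g^{(m)}\|$. With (a), this proves the last claim. ∎

**Lemma 2.** *If $v$ is of type $q$, then $M(v)\lesssim\Delta_m(q,N)$.*

*Proof.* We have $\|v\|\lesssim1$ and $\|v^{(m)}\|^2\lesssim q^{4m-1}$. By Lemma 1(a), only the range $2q\le N\le q^2$ remains. Put $\delta=(q/N)^2\in[q^{-2},1/4]$. Choose a cutoff $\chi$ that equals $1$ on $[\delta,1-\delta]$, vanishes outside $[\delta/2,1-\delta/2]$, and satisfies $|\chi^{(i)}|\lesssim\delta^{-i}\le(q/\sqrt\delta)^i$. Then
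$$\|(1-\chi)v\|^2\lesssim\sqrt\delta,\qquad \|(\chi v)^{(m)}\|^2\lesssim q^{2m}\delta^{1/2-m}=N^{2m}\sqrt\delta .$$
Hence $M(v)\lesssim\sqrt\delta=q/N$. ∎

**Lemma 3.** *For all $L\ge1$, $d_L(\ell_{q+1}/w)^2\gtrsim\Delta_{p+1}(q,L)$.*

*Proof.* Put $j=q+1$ and $v=\ell_j/w$, and let $\eta\in(0,1)$ be a small constant.

Suppose first that $L\le\eta^2j^2$. Let $\delta$ be the largest multiple of $1/L$ not exceeding $\min(1,\eta^2j^2/L^2)$. It is at least half of this minimum, and $\delta\ge1/L\ge j^{-2}$. Legendre's equation gives $T\ell_j=-x(1-x)\ell_j'/\{j(j+1)\}$, so $|T\ell_j|\lesssim j^{-1}x^{1/4}$ by (4).

For a piecewise polynomial $s$, integrate by parts on each of the $L\delta$ intervals in $[0,\delta]$ and use the equivalence of norms on $\mathcal P_p$. This gives
$$\left|\int_0^\delta vsw\right|=\left|\int_0^\delta\ell_js\right|\le C\frac{\delta^{1/4}}j\,L^{1/2}(L\delta)^{1/2}\Big(\int_0^\delta s^2w\Big)^{1/2}\le C\eta\,\delta^{1/4}\Big(\int_0^\delta s^2w\Big)^{1/2}.$$
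By (7), for small $\eta$ the projection of $v1_{[0,\delta]}$ onto the piecewise polynomials has at most half its norm. Hence $d_L(v)^2\gtrsim\sqrt\delta\gtrsim\min(1,q/L)$.

Now suppose that $L>\eta^2j^2$. Since $\psi^{(r)}(0)\ne0$, (4) and (5) give $|v^{(r)}|\gtrsim j^{2r+1/2}$ on some interval $[0,cj^{-2}]$. This interval contains $\gtrsim L/j^2$ disjoint subintervals of length $\asymp1/L$, each inside one interval of the partition. On each of them the squared distance from $v$ to $\mathcal P_p$ is $\gtrsim j^{4r+1}L^{-2r-1}$, as is seen by integrating against the $r$th derivative of a nonnegative bump function. Summing gives $d_L(v)^2\gtrsim j^{4r-1}L^{-2r}$. ∎

*Proof of Proposition 1.* (a) Write $u=f^{(m)}=\sum u_j\ell_j$ and $e=f-Hf$. By (3), for $j\ge m$ the function $T^m\ell_j$ is a combination of $\ell_{j-m},\dots,\ell_{j+m}$ with coefficients $O(j^{-m})$. Hence, for $i\ge m$, the function $g_i=\sum_{j>i}u_jT^m\ell_j$ satisfies
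$$\|g_i^{(m)}\|\le1,\qquad\|g_i\|\lesssim i^{-m},\qquad f-g_i\in\mathcal P_{i+m},\qquad g_i\perp\mathcal P_{i-m}\ \text{ in }L^2(dx).$$
The choice $i=q-m$ shows that $\|e\|\lesssim q^{-m}$.

Put $g=g_{q+m}$ and $v=q^m(e-g)$. Then $v\in\mathcal P_{q+2m}$ and $\|v\|\lesssim1$, which bounds $v_k$ for $k>0$. For $k\le0$ and any $P\in\mathcal P_{|k|}$, the function $e$ is $w$-orthogonal to $P\ell_{q+k}$. Therefore
$$v_k=q^m\int e\,\ell_{q+k}=q^m\int e\,\ell_{q+k}\,(1/w-P)\,w .$$
Since $1/w\in C^2$, Jackson's theorem provides $P$ with $\sup|1/w-P|\lesssim(1+k^2)^{-1}$. This proves (a).

(b) Write $1/w=P+\zeta$, where $P\in\mathcal P_{2m-1}$ matches the derivatives of $1/w$ of order less than $m$ at $0$ and $1$. Then $|\zeta^{(m-i)}|\lesssim\{x(1-x)\}^i$ for $0\le i\le m$, and (4) gives $\|(\zeta\ell_{q+1})^{(m)}\|\lesssim q^m$.

For $q<k\le q+2m$, the polynomial $T^m\ell_{k-m}$ has degree $k$ and norm $O(q^{-m})$, and its coefficient on $\ell_k$ is $\asymp q^{-m}$. Eliminating the top $2m$ coefficients of $P\ell_{q+1}$ one at a time, we find $\gamma_k=O(q^m)$ with $P\ell_{q+1}-\sum\gamma_kT^m\ell_{k-m}\in\mathcal P_q$. Thus
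$$f_1=\zeta\ell_{q+1}+\sum\gamma_kT^m\ell_{k-m}$$
satisfies $\|f_1^{(m)}\|\lesssim q^m$ and $f_1-\ell_{q+1}/w\in\mathcal P_q$. Since $H(\ell_{q+1}/w)=0$, we may take $f=cq^{-m}f_1$. ∎

*Proof of Theorem 1.* The claim about $\mathcal B_0$ is in Lemma 1(c). By (1) and Lemmas 1(a) and 2,
$$M(f-Hf)\lesssim\min(N^{-2m},q^{-2m})+q^{-2m}\Delta_m(q,N)\lesssim q^{-2m}\Delta_m(q,N),\tag{9}$$
which gives the upper bound.

For the lower bound, by Proposition 1(b) it suffices to show that $\|v-Sv\|_w^2\gtrsim\Delta_m(q,N)$ for $v=\ell_{q+1}/w$. We always have $\|v-Sv\|_w\ge d_K(v)$. In case (a), $N\asymp K$ and Lemma 3 applies directly.

In case (b), put $\Delta=\Delta_m(q,N)=q/\max(N,q)$ and $L=\lceil\Lambda\max(N,q)\rceil$, where $\Lambda\ge2$ is fixed below. Choosing $c$ and $q_0$ after $\Lambda$, we have $L\le q^2$.

If $K\le L$, Lemma 3 gives $d_K(v)^2\gtrsim q/L\gtrsim\Delta/\Lambda$.

If $K>L$, then $1+\tau\ge(K/N)^{2m}\ge4$, so $\tau\ge(K/N)^{2m}/2$. Lemmas 1(b) and 2 give
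$$d_L(Sv)^2\lesssim(N/L)^{2m}\,\mathrm{pen}(Sv)\lesssim\Lambda^{-2m}\Delta .$$
By Lemma 3,
$$\|v-Sv\|_w\ge d_L(v)-d_L(Sv)\ge(c'\Lambda^{-1/2}-C'\Lambda^{-m})\sqrt\Delta ,$$
with $c',C'$ independent of $\Lambda$. A large $\Lambda$ makes the bracket positive. ∎

Theorem 2 needs two more lemmas. For the function $v$ constructed in the proof of Proposition 1(a), define the boundary amplitudes
$$\alpha_0=\sum_k(-1)^kv_k,\qquad\alpha_1=\sum_kv_k.$$

**Lemma 4.** *As $q\to\infty$, $\ \sup_{f\in\mathcal F}\{w(0)\alpha_0^2+w(1)\alpha_1^2\}\to\Gamma/2$.*

*Proof.* We use the classical Wiener–Hopf factorization. To $h\in L^2[0,1]$ associate the function $h^\sharp(z)=\sum_{k\ge-q}(\int h\ell_{q+k})z^k$ on the unit circle, with normalized Lebesgue measure. Let $\Pi$ be the projection onto the frequencies $k\ge1$.

Take any sequence of functions in $\mathcal F$. Along a subsequence, $u^\sharp\to U$ and $q^me^\sharp\to Z$ weakly in $L^2$, with $\|U\|\le1$. By the bound on $v_k$, we may also assume that $v^\sharp\to Y$ uniformly. Then $\alpha_1\to Y(1)$ and $\alpha_0\to Y(-1)$. Put
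$$F(z)=\Big(\frac{z-z^{-1}}4\Big)^m,\qquad\Omega(z)=w\Big(\frac{2+z+z^{-1}}4\Big).$$
By (3), the operator $q^mT^m$ becomes multiplication by $F$ in the limit, coefficient by coefficient. Multiplication by $w$ becomes multiplication by $\Omega$. This follows from (3) for polynomial $w$, and by uniform approximation in general. The relations $e-T^mu\in\mathcal P_q$, $we\perp\mathcal P_q$ and $v=q^m(e-g)$ therefore give
$$\Pi(Z-FU)=0,\qquad\Pi(\Omega Z)=\Omega Z,\qquad Y=Z-F\tilde U,$$
where $\tilde U$ is the part of $U$ with frequencies $k>m$.

The Fourier coefficients $\omega_k$ of $\log\Omega$ are real, even in $k$ and summable. Put $A=\exp(\omega_0/2+\sum_{k\ge1}\omega_kz^{-k})$, so that $\Omega=A\bar A$. Then $AZ=\Omega Z/\bar A$ has only positive frequencies, while $A(Z-FU)$ has none. Hence $AZ=\Pi(AFU)$.

The functions $\xi_\pm=AF/(z\mp1)$ are bounded. Let $\gamma_\pm$ be the mean of $\xi_\pm U$. Then
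$$AY=\Pi\{(z\mp1)\xi_\pm U\}-AF\tilde U=\gamma_\pm z+(z\mp1)\{\Pi(\xi_\pm U)-\xi_\pm\tilde U\}.$$
A continuous function whose quotient by $z\mp1$ is square integrable must vanish at $\pm1$. Consequently
$$w(1)Y(1)^2+w(0)Y(-1)^2=\gamma_+^2+\gamma_-^2.$$

The function $\xi_+\bar\xi_-=\Omega|F|^2/(z-\bar z)$ is odd in $\arg z$, so $\xi_+$ and $\xi_-$ are orthogonal. With $x=(2+z+\bar z)/4$ we have $|F|^2=\{x(1-x)\}^m$, $|z-1|^2=4(1-x)$ and $|z+1|^2=4x$. Changing variables gives $\max_\pm\|\xi_\pm\|^2=\Gamma/2$.

Bessel's inequality now yields $\gamma_+^2+\gamma_-^2\le\Gamma/2$. Equality holds for $U=\bar\xi/\|\xi\|$, where $\xi$ is the one of $\xi_\pm$ with the larger norm. This $U$ has real coefficients $U_k$, and it arises as the limit from $f^{(m)}=\sum_{k\ge-q}U_k\ell_{q+k}$. ∎

Let $S_0$ denote $S$ with $\lambda=0$, and put $R=I-S_0$.

**Lemma 5.** *Let $q\to\infty$, $q/K\to0$ and $t_n=q^2/K\to t$. Put $\Psi_n=\Psi(t)$ if $t>0$, and $\Psi_n=c_pt_n^{2r-1}$ if $t=0$. Then, uniformly over $f\in\mathcal F$,*
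$$\|Rv\|_w^2=\frac{2q}K\,\Psi_n\,\{w(0)\alpha_0^2+w(1)\alpha_1^2+o(1)\}.$$

*Proof.* It suffices to treat a sequence along which $\alpha_0$ and $\alpha_1$ converge, and we use the same letters for the limits. By symmetry we consider only $[0,1/2]$. Replace $v$ by $(-1)^qv$. By (4), (5) and the summable bound on $v_k$,
$$(2q)^{-1/2}v(y/q^2)\to\alpha_0\psi(y)\tag{10}$$
locally uniformly on $[0,\infty)$, with all derivatives.

*Local limits.* The inverse of a positive definite band matrix, finite or infinite, decays exponentially away from the diagonal. The rate depends only on the bandwidth and the condition number (Demko et al. (1984)). By (S1), the kernel of $S_0$ is therefore bounded by $CKe^{-cK|x-y|}$.

The same applies to the unweighted projections onto splines with integer knots on $[0,\infty)$ or $\mathbb R$. Their residual operators $\tilde R$ thus extend to functions $G$ of polynomial growth. The function $\tilde RG$ is the unique function of polynomial growth that differs from $G$ by a spline and is orthogonal to every $B$-spline.

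Let $x_n\to0$ be knots with either $x_n=0$ or $Kx_n\to\infty$. Suppose that $h_n(x_n+y/K)\to G(y)$ locally uniformly, under a common polynomial bound in $y$. Then, locally uniformly,
$$(Rh_n)(x_n+y/K)\to\tilde RG(y).\tag{11}$$
Indeed, the rescaled splines $S_0h_n$ also obey a common polynomial bound, so they have convergent subsequences. Every limit satisfies the normal equations, because $w(x_n+y/K)\to w(0)$.

*Domination.* We always have $\rho_q(x)/\rho_q(y)\le1+t_nK|x-y|$. If $\rho_q(x)\gtrsim t_n/K$ and $\rho_q(y)<\rho_q(x)/2$, then $t_n\lesssim K|x-y|$. Hence
$$\rho_q(x)/\rho_q(y)\lesssim(1+K|x-y|)^2\quad\text{if }t_n=O(1)\text{ or }\rho_q(x)\gtrsim t_n/K.\tag{12}$$
Since $R$ annihilates $\mathcal P_p$, Taylor's formula at $x$ and the kernel bound give, under the same condition,
$$|Rv(x)|\lesssim(q/K)^r\rho_q(x)^{-r/2-1/4}.\tag{13}$$
The kernel bound also gives $|Rv(x)|\lesssim x^{-1/4}$ for all $x\le1/2$.

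*The case $0<t<\infty$.* Apply (11) with $x_n=0$ and the bounded functions $h_n=v/\sqrt{2q}$. By (10), $G=\alpha_0\psi(t\,\cdot)$. By (13), $|Rh_n(y/K)|^2\lesssim(1+y)^{-r-1/2}$ for $y\le K/2$.

The special case $v=\ell_q$ shows that $\tilde R\psi(t\,\cdot)$ is square integrable. It is nonzero and orthogonal to all square integrable splines, so its squared norm is $\Psi(t)>0$. Dominated convergence gives the claim.

*The case $t=0$.* Fix $z>0$, and let $x_n$ be the left end of the knot interval containing $z/q^2$. Let $h_n$ be $v$ minus its Taylor polynomial of degree $p$ at $x_n$, divided by $\sqrt{2q}\,t_n^r$. The $r$th derivative of $h_n(x_n+y/K)$ in $y$ is bounded, and by (10) it tends to $\alpha_0\psi^{(r)}(z)$. So (11) applies with $G=\alpha_0\psi^{(r)}(z)y^r/r!$.

The function $\tilde R(y^r)$ is the periodic extension of $\beta_r$, because that extension has mean zero and differs from $y^r$ by a spline. Hence the average of $(Rv)^2/(2qt_n^{2r})$ over this knot interval tends to
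$$\alpha_0^2\,\psi^{(r)}(z)^2\,|\beta_{2r}(0)|/(2r)! .$$
By (13) the averages are dominated by $C(1+z)^{-r-1/2}$. Integrate with $dx=dz/q^2$. The claim follows from the Weber–Schafheitlin integral (Watson (1944), §13.41):
$$\int_0^\infty\psi^{(r)}(z)^2dz=2^{2r-1}\int_0^\infty y^{1-2r}J_r(y)^2dy=\frac1{(2r-1)\{(r-1)!\}^2}.$$

*The case $t=\infty$.* Put $\delta=(q/K)^2$ and $h_n=\delta^{1/4}v$. Group the knot intervals into consecutive blocks of $L$, with $L$ fixed. For $z>0$, let $x_n$ be the left end of the block containing $z\delta$, and put $\nu=z^{-1/2}$. By (6), every subsequence has a further subsequence along which
$$h_n(x_n+y/K)\to\alpha_0\sqrt{2/\pi}\,z^{-1/4}\cos(\nu y+\varphi)$$
for some phase $\varphi$. The required polynomial bound follows from (12).

The spline projection of $e^{i\nu y}$ is a multiple of $\sum_k(\nu+2\pi k)^{-r}e^{i(\nu+2\pi k)y}$. It follows that $\tilde Re^{i\nu y}=e^{i\nu y}\chi(y)$, where $\chi$ has period $1$ and $\int_0^1|\chi|^2=\mathcal E(\nu)$. By (11) and the sum of a geometric series, every limit point of the block average of $(Rh_n)^2$ equals
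$$\frac{\alpha_0^2}{\pi\sqrt z}\left[\mathcal E(\nu)+O\{(L|\sin\nu|)^{-1}\}\right],\qquad\nu\notin\pi\mathbb Z.$$
For large $n$, these averages are dominated by $C\min(z^{-1/2},z^{-r-1/2})$. Let $n\to\infty$ and then $L\to\infty$, using Fatou's lemma for the upper and lower limits. We obtain
$$\delta^{-1/2}\int_0^{1/2}(Rv)^2w\to w(0)\alpha_0^2\int_0^\infty\frac{\mathcal E(z^{-1/2})}{\pi\sqrt z}\,dz=2w(0)\alpha_0^2\,\Psi(\infty).\qquad∎$$

*Proof of Theorem 2.* Let $e=f-Hf$. The definition of $S$ and Pythagoras' theorem give $\|Se-S_0e\|_w^2\le\mathrm{pen}(S_0e)$. For any spline $s$ with coefficients $b$, (S1) and the inequality $\|S_0e-s\|_w\le\|e-s\|_w$ give
$$\mathrm{pen}(S_0e)\lesssim\tau\{\|e-s\|_w^2+K^{-1}|D_mb|^2\}.$$
Minimizing over $s$ and using (9) with $\tau=1$, we get $\|Se-S_0e\|_w^2\lesssim\tau q^{-2m}\Delta_m(q,K)$.

Also $\|Rg\|_w^2\lesssim K^{-2m}$ for the function $g$ in (1). Both bounds are $o\{q^{-2m}\Delta_m(q,K)\}$, and the expressions in the theorem have exact order $q^{-2m}\Delta_m(q,K)$. So $(I-S)e$ may be replaced by $q^{-m}Rv$. Lemmas 4 and 5 complete the proof. ∎

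*Proof of Theorem 3.* We use a standard perturbation argument for least squares, as in Cohen et al. (2013). Let $\hat G$ be the empirical Gram matrix of $\phi=(\phi_k)$. Lemma 1(c) with $\lambda=0$ gives $\sum\phi_k^2\lesssim K$. Hence the expected squared Frobenius norm of $\hat G-I$ is $O(K^2/n)$. For a $w$-orthonormal basis of $\mathcal P_q$ the sum of squares is $O(q^2)$, and the corresponding bound is $O(q^3/n)$. So the event $\mathcal A$ that both Gram matrices have all eigenvalues in $[1/2,2]$ has probability tending to one.

Put $Q=\mathrm{diag}(\mu_k)$. On $\mathcal A$, monotonicity of eigenvalues and Lemma 1(c) give
$$V_n=\frac{\sigma^2}n\mathrm{tr}\{(\hat G+Q)^{-2}\hat G\}\asymp\frac1n\sum\theta_k^2\asymp\frac Nn.$$

For a continuous function $h$, the coefficient vector of $\hat Sh-Sh$ is $(\hat G+Q)^{-1}\zeta$, where $\zeta$ is the centered sample mean of $\phi\,(h-Sh)$. On $\mathcal A$, its squared norm is at most $4\zeta'(I+Q)^{-1}\zeta$. Therefore
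$$E[\|\hat Sh-Sh\|_w^2\,1_{\mathcal A}]\le\frac4n\sup_x\sum\theta_k\phi_k(x)^2\;\|h-Sh\|_w^2 .\tag{14}$$
The same inequality holds for $\hat H$ and $H$, with the supremum replaced by $Cq^2$.

With $e=f-Hf$, we have
$$\hat f-f=-(I-S)e+\hat S\varepsilon+\{(\hat S-S)e+(I-\hat S)\hat H(e+\varepsilon)\}.\tag{15}$$
The first two terms together have conditional mean squared norm $\|(I-S)e\|_w^2+V_n$. On $\mathcal A$, the operator $I-\hat S$ is uniformly bounded on $\mathcal P_q$, because $\hat S$ is a contraction in the empirical norm. Also $E[\|\hat H\varepsilon\|_w^2\mid\boldsymbol X_n]\lesssim q/n$.

To bound the other terms uniformly over $\mathcal F$, write $e=\sum_{j>q-m}u_je_j$ with $e_j=(I-H)T^m\ell_j$. Here $\sum u_j^2\le1$, $He_j=0$ and $\sum\|e_j\|^2\lesssim1/q$. The Cauchy–Schwarz inequality and (14) give
$$\sup_{f\in\mathcal F}\{\|(\hat S-S)e\|_w^2+\|\hat He\|_w^2\}\le\sum_j\{\|(\hat S-S)e_j\|_w^2+\|\hat He_j\|_w^2\}=O_P\Big(\frac{N+q^2}{nq}\Big).$$
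Hence
$$\mathcal R^{1/2}=(\mathcal B+V_n)^{1/2}+O_P\big[\{(N/q+q)/n\}^{1/2}\big].$$

Clearly $N/(nq)=o(N/n)$. Treating the cases $N>cq^2$ and $N\le cq^2$ separately, and using Theorem 1(b) in the second, we obtain
$$\mathcal B+N/n\gtrsim\min\{q^2/n,\ (q^{2m-1}n)^{-1/2}\}.\tag{16}$$
The right side is of larger order than $q/n$, since $q\to\infty$ and $q^{2m+1}=o(n)$. This proves the theorem.

For $q=m-1$ the SPSE equals the NPSE by (S2). In that case the same bounds for the terms of (15) give a maximal risk of $O_P(N^{-2m}+N/n)$. ∎

*Proof of Corollary 1.* By Theorem 3, $\mathcal R\asymp\mathcal B+N/n$. In (a), Theorem 1(b) gives $\mathcal B\asymp N^{-m-1/2}\asymp n^{-1/2}$, which dominates $N/n$. Part (b) follows from (16) and the upper bound of Theorem 1.

In (c), apply Theorem 1(a) and minimize over $N$ for each of the three terms of $\Delta_m$. This gives
$$\mathcal B+N/n\gtrsim\min\{q^{-2m},\ (q^{2m-1}n)^{-1/2},\ (q^{2m-1}n^{-2m})^{1/(2m+1)}\}.$$
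Each of these terms is of larger order than $n^{-2m/(2m+1)}$. ∎

*Proof of Proposition 2.* Here $u=f^{(4)}=120|x-1/2|$. Two integrations by parts give $u_j=240\,T^2\ell_j(1/2)$ for $j\ge2$. By symmetry $u_j=0$ for odd $j$. By (3) and (6), $u_j\sim\gamma(-1)^{j/2}j^{-2}$ for even $j$, with $\gamma\ne0$.

Since $w=1$, we have $f-Hf=g+h$, where $g^{(4)}=\sum_{j>q+4}u_j\ell_j$ and
$$h=\sum_{q-4<j\le q+4}u_j(I-H)T^4\ell_j=\sum_{k=1}^8h_k\ell_{q+k},\qquad h_k=O(q^{-6}).$$
By (4), $(f-Hf)^{(4)}(x)=O(1/q)$ at each fixed $x\in(0,1)$. This proves the first claim.

Let $j_0$ be the even member of $\{q-3,q-2\}$. By (3) and the identity $\sum_{i\le l}(-1)^i\binom4i=(-1)^l\binom3l$,
$$\sum_kh_k=(4q)^{-4}\sum_{l=0}^3(-1)^l\binom3lu_{j_0+2l}+o(q^{-6})=8(4q)^{-4}u_{j_0}+o(q^{-6}).$$
By (5), reflected to the right endpoint, $|h^{(4)}|\gtrsim q^{5/2}$ on $[1-cq^{-2},1]$. Together with (4), this gives $\|h^{(4)}\|^2\asymp q^3$. Finally $\|g^{(4)}\|\le\|u\|$. ∎

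*Proof of Theorem 4.* For these knots $l(x)\asymp K^{-1}\rho_K(x)^{1/2}$, and adjacent intervals have comparable lengths. If $q\le K$, then $\rho_K\le\rho_q$, so (S3) and (1) give
$$\|(I-S)e\|_w\lesssim K^{-m}\{\|g^{(m)}\|+q^{-m}\|\rho_q^{m/2}v^{(m)}\|\}\lesssim K^{-m}\{1+\|\rho_q^{-1/4}\|\}\lesssim K^{-m}.$$
If $q>K$, use $\|e\|\lesssim q^{-m}$.

For the risk we follow the proof of Theorem 3. The shortest knot interval has length $\asymp K^{-2}$, so now $\sum\phi_k^2\lesssim K^2$. Since $K^3=o(n)$, the event $\mathcal A$ still has probability tending to one, and $V_n\lesssim K/n$. Moreover
$$\sum_j\|(I-S)e_j\|_w^2\lesssim\sum_j\min(K^{-2m},j^{-2m})\lesssim K^{1-2m}.$$
By (14), $\sup_{\mathcal F}\|(\hat S-S)e\|_w^2=O_P(K^{3-2m}/n)$. The terms involving $\hat H$ contribute $O_P(q/n)$ as before. Thus (15) gives $\mathcal R=O_P(K^{-2m}+K/n)$. ∎
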